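# Gaussian Boson Sampling Distributions Are Hard to Learn at Logarithmic Squeezing: Statistical Query and LWE Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosonic Gaussian states admit efficient tomography. We ask whether the output distribution of a Gaussian boson sampler can be learned from its detection patterns alone. We prove two worst-case lower bounds for samplers on $m$ modes with polynomially many photons and squeezing parameters $\Theta(\log m)$. With number-resolving detectors, learning requires $2^{\Omega(m/\log^2 m)}$ statistical queries of inverse polynomial tolerance. With threshold detectors, and under the learning with errors (LWE) assumption, no efficient algorithm learns from samples either to evaluate the distribution or to sample from it. Both bounds hold for lossless devices in which every mode is detected, and at any constant uniform loss. The bound for generators rests on a general theorem about producing fresh LWE samples. Under the same assumption, this theorem also rules out learning generators for constant-depth match gate circuits on a line.

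## 1 Introduction

A Gaussian boson sampler sends squeezed vacua through an interferometer and detects the outputs [HKS+17]. The detectors either count photons or, as in [ZWD+20], only report whether any photon arrived [QAK18]. We call the resulting distributions *GBS distributions* and study how hard it is to learn them from classical data.

The fermionic question was treated by Nietner [Nie23]. He embedded parities into free fermion distributions and obtained an exponential statistical query bound. From the hardness of learning parities with noise, he also obtained hardness of learning an evaluator. That work leaves open whether one can learn a *generator*, that is, any efficient procedure that produces new samples.

For bosons the generator is the natural target. Output probabilities are hard to compute in general, and a sampler is useful as a model because one can sample from it. Given copies of the state, both Gaussian states [MMB+24] and boson sampling states [IWD+25] can be learned efficiently. Learning GBS experiments from their samples has been taken up in [GBS26]. Hardness of generation for classical algorithms has been derived from the hardness of boson sampling itself [KMD26], but such an argument does not constrain a quantum learner.

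The parity embedding has no direct bosonic counterpart. In a centered bosonic Gaussian state, the photon numbers of two distinct modes have covariance $|\langle a_i^\dagger a_j\rangle|^2+|\langle a_ia_j\rangle|^2$. These terms cannot cancel, so a hidden partition into independent blocks shows up in pair correlations. We hide a different kind of secret: the sense in which each of many small interferometers measures a phase.

### 1.1 Our Contribution

Throughout, $m$ is the number of modes. The hard bosonic instances have polynomially many photons and squeezing $\Theta(\log m)$. The loss is uniform and constant, and it may be zero.

**Informal Theorem 1** (cf. Theorem 1). *With number-resolving detectors and logarithmic squeezing, learning GBS distributions from expectation values of inverse polynomial accuracy takes $2^{\Omega(m/\log^2m)}$ queries.*

This bound is unconditional and holds for every representation of the hypothesis. The main result gives the learner individual samples.

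**Informal Theorem 2** (cf. Theorem 4). *Assume LWE. With threshold detectors and logarithmic squeezing, no efficient algorithm learns a generator or an evaluator for GBS distributions from samples, even to constant error.*

Only polynomial hardness of LWE is needed. If LWE resists quantum algorithms, the theorem covers quantum learners and quantum generators, including a second boson sampler trained on the data. Once the interferometer is known, the hard distributions can be sampled classically to any inverse polynomial error. The obstruction therefore lies in learning and not in simulation. Together with [MMB+24], this separates learning from quantum data and learning from classical data.

The same method settles the fermionic generator question under LWE.

**Informal Theorem 3** (cf. Theorem 5). *Assume LWE. No efficient algorithm learns a generator from samples for nearest neighbour match gate circuits of some constant depth on a line.*

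There are three main ingredients.

- **Hidden orientations.** A chain of interferometers measures the phase differences between consecutive sources, each with a hidden sign $\sigma_j$. The signs matter only when the chain is closed, and then the measured angles $\theta$ obey a noisy relation $\langle\sigma,\theta\rangle\approx0$.
- **Saturated detectors.** This description is exact for thermal light, which requires discarding modes. We show that saturated threshold detectors can replace the discarding, even though the learner occasionally sees them fail to click.
- **No fresh samples.** Pseudorandomness does not by itself exclude a generator. Theorem 2 shows, under LWE, that if each training sample has polynomially small bias, then an efficient algorithm cannot output a noticeably biased point that is far from all short combinations of the training samples.

Several tools are borrowed. Our four-output junction is the phase measurement of [NFM91], and the heralded sources are those of [LLR+14]. We use the classical description of thermal light as in [RLR15], and the query bound follows the counting method of [BFJ+94]. Replacing uniform vectors by LWE vectors goes back to [GKPV10], and Lemma 3 adapts reductions for binary secrets [BLP+13, Mic18]. Periodic densities and labels were related to lattice problems in [BRST21, SZB21].

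Earlier lower bounds for generators use, for example, pseudorandom functions [KMR+94] or signatures [KLZ26]. A dichotomy between memorization and hallucination, similar in spirit to Theorem 2, was proved for Ising models in [RV26].

## 2 Preliminaries

We first fix the learning model and then the optical one.

### 2.1 Distribution Learning

We use the framework of [KMR+94]. The *sample oracle* for $P$ returns $x\sim P$. The *statistical query oracle* with tolerance $\tau$ takes a function $\phi$ with values in $[-1,1]$ and returns $\mathbf E_P[\phi]$ up to an error of at most $\tau$. A *generator* for $Q$ is an efficient algorithm that samples from $Q$. An *evaluator* is an efficient algorithm that computes $x\mapsto Q(x)$.

An algorithm *$(\epsilon,\delta)$-learns* a class if, for every $P$ in the class, it outputs with probability at least $1-\delta$ a representation of some $Q$ with $\mathrm d_{\rm TV}(P,Q)<\epsilon$. Efficient algorithms are clocked, so they run in polynomial time on all inputs. Real numbers are kept to polynomially many bits.

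Our constructions are indexed by a large integer $k$. A quantity is *negligible* if it is $k^{-\omega(1)}$. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $d=\lfloor\sqrt k\rfloor$, and let $p\in[k^3,2k^3]$ be a prime.

**Conjecture 1** (Learning With Errors). *Let $C\in\mathbb Z_p^{k\times d}$, $a\in\mathbb Z_p^d$ and $u\in\mathbb T^k$ be uniform, and let $e\sim\mathcal N(0,k^{-4}I)$. Every efficient algorithm has negligible advantage in distinguishing $(C,\,2\pi Ca/p+e \bmod 2\pi)$ from $(C,u)$.*

This is decisional LWE with polynomial modulus and inverse polynomial noise. It follows from the worst-case quantum hardness of approximating standard lattice problems within a polynomial factor [Reg09, PRS17]. When the learner or its output is a quantum algorithm, we assume the conjecture for quantum distinguishers.

### 2.2 Gaussian Boson Sampling Distributions

Fix a constant transmission $\lambda\in(0,1]$.

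**Definition 1** (GBS distributions). Prepare $m$ modes in single-mode squeezed vacua, some possibly unsqueezed, with total mean photon number at most $m^4$. Apply a passive interferometer, keep each photon independently with probability $\lambda$, and detect every mode. The distributions of photon counts form the class $\mathcal G_{\rm num}(m)$. Recording only which counts are nonzero gives the class $\mathcal G_{\rm thr}(m)$. A detector with count zero is called *dark*.

We use three standard facts.

1. Two squeezers and a beam splitter prepare the two-mode squeezed vacuum of mean $N$,
$$\sum_{n\ge0}\sqrt{N^n/(N+1)^{n+1}}\;|n,n\rangle .$$
We call its two modes the *signal* and the *idler*.
2. The signal alone is thermal with mean $N$. It is a mixture of coherent states with amplitude $\alpha\sim\mathcal{CN}(N)$, the centered complex Gaussian with $\mathbf E|\alpha|^2=N$.
3. Interferometers act linearly on coherent amplitudes. Coherent outputs with amplitudes $\gamma_i$ give independent Poisson counts with means $\lambda|\gamma_i|^2$.

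## 3 Results

Both bosonic lower bounds use the following interferometer.

**Definition 2** (Chain and ring). Fix $\sigma\in\{\pm1\}^k$ and integers $q_1,\dots,q_k\ge3$, and put $\omega_j=e^{2\pi i/q_j}$. *Junction* $j$ maps two input amplitudes $a,b$ to the $q_j$ output amplitudes
$$(a+\omega_j^{\sigma_jr}b)/\sqrt{q_j},\qquad r\in\mathbb Z_{q_j}.$$
This map is an isometry, so an interferometer with additional vacuum inputs realizes it.

Take source modes $0,\dots,k$ and split each into two equal halves. Junction $j$ receives one half of source $j-1$ as $a$ and one half of source $j$ as $b$. In the *chain*, the two remaining halves are detected directly. In the *ring*, sources $0$ and $k$ are identified.

Changing $\sigma_j$ only relabels the outputs of junction $j$ by $r\mapsto-r$. For coherent sources $\alpha_j=|\alpha_j|e^{i\varphi_j}$, define
$$\theta_j=\sigma_j(\varphi_j-\varphi_{j-1}),\qquad\text{so that}\qquad\langle\sigma,\theta\rangle=\varphi_k-\varphi_0. \tag{1}$$
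The count $x_{j,r}$ at output $r$ of junction $j$ then has mean
$$\frac{\lambda}{2q_j}\,\Big|\,|\alpha_{j-1}|+\omega_j^re^{i\theta_j}|\alpha_j|\,\Big|^2. \tag{2}$$
Thus, given $\theta$ and the moduli, the law of the counts does not depend on $\sigma$.

We estimate $\theta_j$ by $y_j=\arg\zeta_j$, where $\zeta_j=\sum_r\omega_j^{-r}x_{j,r}$. If $\zeta_j=0$, we choose $y_j$ uniformly.

**Lemma 1** (Phase readout). *Suppose that each $\alpha_j$ has law $\mathcal{CN}(N)$, not necessarily independently. For every $\sigma'\in\{\pm1\}^k$,*
$$\mathbf E\big|e^{i\langle\sigma',y\rangle}-e^{i\langle\sigma',\theta\rangle}\big|=O(k/\sqrt N).$$

*Proof.* Condition on the amplitudes. By (2) and $q_j\ge3$, the variable $\zeta_j$ has mean $\mu_j=\frac\lambda2|\alpha_{j-1}\alpha_j|e^{i\theta_j}$ and variance $\frac\lambda2(|\alpha_{j-1}|^2+|\alpha_j|^2)$. Moreover,
$$|e^{iy_j}-e^{i\theta_j}|\le2|\zeta_j-\mu_j|/|\mu_j|.$$
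The conditional expectation of the right side is $O(|\alpha_{j-1}|^{-1}+|\alpha_j|^{-1})$. Now use $\mathbf E|\alpha_j|^{-1}=\sqrt{\pi/N}$ and sum over $j$. ∎

### 3.1 Statistical Query Lower Bound

Let $N=k^3$, and let $q_1,\dots,q_k$ run cyclically through the first $\lceil4\log_2N\rceil$ odd primes. Feed the ring with the signals of $k$ two-mode squeezed vacua of mean $N$. Count the photons in all outputs and all idlers, and call the resulting distribution $P_\sigma$. It lies in $\mathcal G_{\rm num}(m)$ with $m=k+\sum_jq_j=O(k\log^2k)$.

The idler counts project the sources onto number states, so we must work with quantum amplitudes.

**Lemma 2.** *There is a distribution $P_0$ such that, for every query $\phi$ and every $\tau\ge4e^{-k}$, at most $16N^22^{k/2}/\tau^2$ vectors $\sigma$ satisfy $|\mathbf E_{P_\sigma}\phi-\mathbf E_{P_0}\phi|>\tau$.*

*Proof.* Loss is a classical post-processing of the counts, so we may take $\lambda=1$. An outcome $x$ consists of idler counts $n_j$ and junction counts $x_{j,r}$.

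Suppose that source $j$ sends $v_j$ photons to junction $j$ and $n_j-v_j$ photons to junction $j+1$. Then
$$\sum_rx_{j,r}=n_{j-1}-v_{j-1}+v_j,$$
so $x$ determines $v$ up to a common integer shift. Let $\Psi_w^\sigma(x)$ be the amplitude contributed by the choice with $v_1=w$, and let it be zero if there is no such choice. It is a product of source factors that do not depend on $\sigma$ and of junction factors. For inputs of $u$ and $v$ photons, the factor of junction $j$ is
$$\sqrt{\frac{u!\,v!}{q_j^{u+v}\prod_rx_{j,r}!}}\;\,[z^v]\prod_r\big(1+\omega_j^{\sigma_jr}z\big)^{x_{j,r}}. \tag{3}$$

Changing $\sigma_j$ conjugates (3). Hence $P_0=\sum_w|\Psi^\sigma_w|^2$ does not depend on $\sigma$. It is a probability distribution, namely the one obtained by measuring $v$ before the junctions. Put
$$T_l^\sigma=\sum_w\Psi_{w+l}^\sigma\overline{\Psi_w^\sigma}.$$
Then $P_\sigma-P_0=\sum_{l\ne0}T_l^\sigma$, and $|T_l^\sigma|\le P_0$ by Cauchy–Schwarz. Also, $T_l^\sigma(x)=0$ when $|l|>\min_jn_j$.

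Under both distributions, the event $\min_jn_j>N$ has probability $(N/(N+1))^{k(N+1)}\le e^{-k}$. We may therefore set $\phi=0$ on this event at a cost of at most $\tau/2$. Only the terms with $0<|l|\le N$ remain.

The group $\prod_j\mathbb Z_{q_j}$ acts on outcomes by shifting the outputs of each junction cyclically. One shift at junction $j$ multiplies (3) by $\omega_j^{\sigma_jv}$. Hence $P_0$ is invariant, and $T_l^\sigma$ transforms by the character $(\omega_j^{l\sigma_j})_j$. Let $\phi_{l,\sigma}$ be the orthogonal projection of $\phi$ in $L^2(P_0)$ onto the functions that transform by the conjugate character. Then
$$\Big|\sum_x\phi\,T_l^\sigma\Big|=\Big|\sum_x\phi_{l,\sigma}T_l^\sigma\Big|\le\|\phi_{l,\sigma}\|_{L^2(P_0)}.$$

The integer $l$ has at most $\log_2N$ prime divisors. For large $k$ we thus have $q_j\nmid l$ for at least $k/2$ indices $j$, and at these indices the character determines $\sigma_j$. For fixed $l$, each character therefore comes from at most $2^{k/2}$ vectors $\sigma$. By Parseval's identity,
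$$\sum_\sigma\Big(\sum_{0<|l|\le N}\|\phi_{l,\sigma}\|\Big)^2\le2N\sum_{0<|l|\le N}\sum_\sigma\|\phi_{l,\sigma}\|^2\le4N^22^{k/2}.$$
At most $16N^22^{k/2}/\tau^2$ of the terms on the left exceed $\tau^2/4$. ∎

**Theorem 1** (Formal version of Informal Theorem 1). *Fix $\lambda\in(0,1]$, $\epsilon<1/2$ and $\delta<1$. There is a constant $\gamma>0$ such that, for large $m$, every algorithm that $(\epsilon,\delta)$-learns $\mathcal G_{\rm num}(m)$ from statistical queries of tolerance at least $2^{-\gamma m/\log^2m}$ makes at least $2^{\gamma m/\log^2m}$ queries. This holds for every representation.*

*Proof.* We first show that the $P_\sigma$ are far apart. If we ignore the idlers, the sources are independent and thermal. By (1), $\theta$ is then uniform on the subtorus $\langle\sigma,\theta\rangle=0$. For $\sigma'\ne\pm\sigma$, the angle $\langle\sigma',\theta\rangle$ is uniform on $\mathbb T$.

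By Lemma 1, the event that $\langle\sigma,y\rangle$ lies within $k^{-1/4}$ of zero has probability $1-o(1)$ under $P_\sigma$ and $o(1)$ under $P_{\sigma'}$. Any one hypothesis is therefore $\epsilon$-close to $P_\sigma$ for at most two vectors $\sigma$.

Fix the coins of a learner that makes $Q$ queries. Let the oracle answer $\mathbf E_{P_0}\phi$ whenever this answer is valid. By Lemma 2, all but $16QN^22^{k/2}/\tau^2$ vectors $\sigma$ lead to the same transcript. Averaging over $\sigma$ and the coins gives
$$1-\delta\le2^{-k}\big(16QN^22^{k/2}/\tau^2+2\big).$$
For $\tau\ge2^{-k/8}$ this forces $Q=2^{\Omega(k)}$. Finally, choose $k=\Theta(m/\log^2m)$ and pad with vacuum modes. ∎

### 3.2 Fresh LWE Samples Are Hard to Produce

This subsection contains no optics. Fix a constant $c>0$, put $\nu=c\ln k$, and let $M=\mathrm{poly}(k)$. Call $t\in\mathbb Z^k$ *admissible* if its entries are bounded by a constant and at least one of them is $\pm1$.

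For admissible $t$, let $D_t$ be the law of a uniform point of $\{\theta\in\mathbb T^k:\langle t,\theta\rangle=0\}$ plus noise $\mathcal N(0,\frac\nu kI)$. Its density with respect to the uniform measure is
$$\sum_{w\in\mathbb Z}\rho_t^{\,w^2}e^{iw\langle t,\theta\rangle},\qquad\rho_t=e^{-\nu\|t\|_2^2/2k}. \tag{4}$$

For $C\in\mathbb Z_p^{k\times d}$, a *$C$-sample* is a point $2\pi Ca/p+\mathcal N(0,\frac\nu kI)$ with $a$ uniform. We compare three ways of producing $\theta^1,\dots,\theta^M$:

- $\mathsf{Real}(t)$ draws independent samples of $D_t$.
- $\mathsf{Planted}(t)$ chooses $C$ uniformly subject to $t^\top C=0 \bmod p$ and draws independent $C$-samples.
- $\mathsf{Code}$ chooses $C$ uniformly and draws independent $C$-samples.

**Lemma 3.** *Assume LWE, and let $t$ be an efficiently sampled admissible vector. Then $\mathsf{Real}(t)$ and $\mathsf{Planted}(t)$ are computationally indistinguishable, even given $t$.*

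*Proof.* Say $t_1=\pm1$. Let $U$ be the $k\times(k-1)$ integer matrix with columns $e_j-t_1t_je_1$ for $j\ge2$. It parametrizes the solutions of $\langle t,\cdot\rangle=0$ bijectively, both over $\mathbb Z_p$ and over $\mathbb T$. Since $\|U\|^2=O(k)$, the matrix $\Sigma=\frac\nu kI-k^{-4}UU^\top$ is positive semidefinite.

Consider $M$ LWE vectors $b^i\in\mathbb T^{k-1}$ with a common matrix $C'$ and independent secrets. By a hybrid argument they are indistinguishable from uniform vectors. Set
$$\theta^i=Ub^i+\mathcal N(0,\Sigma).$$
LWE vectors yield $\mathsf{Planted}(t)$ with $C=UC'$. Uniform vectors yield $\mathsf{Real}(t)$, because adding $\mathcal N(0,k^{-4}I)$ to a uniform vector does not change its law. ∎

The experiment $\mathsf{Planted}(t)$ is $\mathsf{Code}$ reweighted by
$$p^d\,\mathbf 1[t^\top C=0]=\sum_{a\in\mathbb Z_p^d}e^{i\langle t,\,2\pi Ca/p\rangle}. \tag{5}$$
For $y\in\mathbb T^k$ define
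$$\Phi_a(y)=\prod_{j=1}^k\cos\big((y+2\pi Ca/p)_j\big).$$
For uniform $\sigma\in\{\pm1\}^k$, equation (5) gives
$$\mathbf E_\sigma\Big[p^d\,\mathbf 1[\sigma^\top C=0]\,e^{i\langle\sigma,y\rangle}\Big]=\sum_a\Phi_a(y). \tag{6}$$
The next lemma shows that only one term of this sum matters.

**Lemma 4.** *There is a function $\Delta(C)\ge0$, with negligible mean for uniform $C$, such that $\sum_a|\Phi_a(y)|\le\max_a|\Phi_a(y)|+\Delta(C)$ for all $y$. Consequently, under LWE, $M$ samples of $D_\sigma$ with uniform unknown $\sigma$ are indistinguishable from uniform points.*

*Proof.* Let $a^*$ attain the maximum. Then $\Phi_a^2\le|\Phi_a\Phi_{a^*}|$. Since $|\cos A\cos B|\le(1+|\cos(A-B)|)/2$, the inequality holds with
$$\Delta(C)=\sum_{a\ne0}\prod_j\sqrt{\big(1+|\cos(2\pi(Ca)_j/p)|\big)/2}.$$
For $a\ne0$ the entries of $Ca$ are independent and uniform, and each squared cosine has mean $1/2$. Hence
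$$\mathbf E\Delta\le p^d\big((1+2^{-1/2})/2\big)^{k/2}=e^{-\Omega(k)}.$$

At $y=0$, equation (6) is the density of $C$ in $\mathsf{Planted}(\sigma)$, averaged over $\sigma$. It lies within $\Delta(C)$ of $\Phi_0(0)=1$. So for unknown $\sigma$, the experiment $\mathsf{Planted}(\sigma)$ is statistically close to $\mathsf{Code}$. The latter is pseudorandom by LWE and a hybrid argument. Lemma 3 completes the proof. ∎

**Definition 3** (Fresh points). A point $y\in\mathbb T^k$ is *$L$-fresh* for $\theta^1,\dots,\theta^M$ if, for all $w\in\mathbb Z^M$ with $\|w\|_1\le L$,
$$\sum_{j=1}^k\sin^2\Big(y_j+\tfrac12\sum_iw_i\theta^i_j\Big)\ge\frac k4 .$$

The condition is well defined because $\sin^2$ has period $\pi$. For constant $L$ it can be checked in polynomial time.

**Theorem 2** (No fresh samples). *Assume LWE. Fix $c,B>0$ and let $L=\lceil32B/c\rceil$. Suppose that an efficient algorithm, on every input $\theta^1,\dots,\theta^M$, either aborts or outputs an $L$-fresh point $y$. Run it on $\mathsf{Real}(\sigma)$ with uniform $\sigma\in\{\pm1\}^k$. Then, for all large $k$,*
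$$\big|\mathbf E\,e^{i\langle\sigma,y\rangle}\big|<k^{-B},$$
*where an abort contributes zero.*

The idea is that $C$-samples satisfy many hidden relations at once, and the algorithm cannot tell which one will be tested. If its output respects the short relations, it must also respect longer ones. About a longer relation, however, the samples carry too little information.

*Proof.* Aborts contribute zero to every expectation below. Suppose that the bound fails for infinitely many $k$.

*Step 1: the output is close to the code.* By Lemma 3, we may replace $\mathsf{Real}(\sigma)$ by $\mathsf{Planted}(\sigma)$ at negligible cost. Equation (6) and Lemma 4 then give
$$\mathbf E_{\mathsf{Code}}\max_a|\Phi_a(y)|\ge k^{-B}/2. \tag{7}$$

*Step 2: it respects longer relations.* Choose a constant integer $K\ge1$ with $2M\le k^{cK/16}$. Let $t$ have independent entries, each equal to half the sum of $2K$ uniform signs. Then $t_j\in\mathbb Z$, $\mathbf Et_j^2=K/2$, and $\mathbf Ee^{2it_jv}=\cos^{2K}v$.

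Call $t$ *good* if it is admissible and $\|t\|_2^2\ge Kk/4$. It fails to be good with probability $e^{-\Omega(k)}$, which stays negligible after multiplication by $p^d$. Since $p$ is odd, we may replace $a$ by $2a$ in (5). Thus, averaging over good $t$ and up to a negligible error,
$$\mathbf E_t\,\mathbf E_{\mathsf{Planted}(t)}\,e^{2i\langle t,y\rangle}=\mathbf E_{\mathsf{Code}}\sum_a\Phi_a(y)^{2K}.$$
All terms on the right are nonnegative. By (7) and Jensen's inequality, the right side is at least $(k^{-B}/2)^{2K}$. A second use of Lemma 3 yields
$$\big|\mathbf E_t\,\mathbf E_{\mathsf{Real}(t)}\,e^{2i\langle t,y\rangle}\big|=\Omega(k^{-2BK}). \tag{8}$$

*Step 3: no fresh point can do so.* Expand the density (4) for each of the $M$ samples. The expectation in (8) becomes
$$\sum_{w\in\mathbb Z^M}\mathbf E_{\rm unif}\,\mathbf E_t\Big[\rho_t^{\|w\|_2^2}e^{2i\langle t,v\rangle}\Big],\qquad v=y+\tfrac12\sum_iw_i\theta^i.$$
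Here the algorithm runs on uniform inputs, so $v$ is independent of $t$.

For good $t$ we have $\rho_t\le k^{-cK/8}$. At most $(2M)^l$ vectors $w$ have $\|w\|_1=l$, and each of them has $\|w\|_2^2\ge l$. The terms with $\|w\|_1>L$ therefore contribute at most
$$\sum_{l>L}k^{-cKl/16}=o(k^{-2BK}).$$

Polynomially many terms remain. In each of them we may drop the restriction to good $t$ at negligible cost. The average over $t$ then factorizes. With $\xi=\nu\|w\|_2^2/2k=O(\log k/k)$, its $j$-th factor satisfies
$$\big|\mathbf E\,e^{-\xi t_j^2}e^{2it_jv_j}\big|\le\cos^{2K}v_j+\xi K\le\exp(-\sin^2v_j+\xi K).$$
By freshness, the product is at most $\exp(-k/4+O(\log k))$. This contradicts (8). ∎

### 3.3 Hardness for Learning from Samples

We now state what a family of distributions must provide for Theorem 2 to apply. Since $D_\sigma=D_{-\sigma}$, we index families by sign vectors with $\sigma_1=1$ and identify $\sigma$ with $-\sigma$.

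**Definition 4** (Phase family). A family $\{P_\sigma\}$ is a *phase family* if it has the following two efficient randomized maps, neither of which depends on $\sigma$.

- The *encoder* maps $\theta\in\mathbb T^k$ to an outcome $x$ and a $2\pi$-periodic function $f$. The function is real on $\mathbb R$, and it is holomorphic with $|f-1|\le\frac12$ on the strip $|\operatorname{Im}z|\le\frac12\ln k$. It can be computed efficiently to any fixed inverse polynomial accuracy. For uniform $\theta$, the measure $x_0\mapsto\mathbf E[\mathbf 1[x=x_0]\,f(\langle\sigma,\theta\rangle)]$ is negligibly close to $P_\sigma$ in $\ell_1$.
- The *decoder* maps an outcome to a point $y\in\mathbb T^k$. Under $P_\sigma$ it satisfies $|\mathbf Ee^{i\langle\sigma,y\rangle}|\ge k^{-2}$. It is also *spread*: the probability of $\sum_j\sin^2(y_j-v_j)<k/4$ is negligible, uniformly in $v\in\mathbb T^k$.

**Lemma 5** (Simulation). *Let $W\ge1$ be a constant integer and put $c=1/(2W)$. For a phase family, an efficient algorithm that does not know $\sigma$ turns $k$ samples of $D_\sigma$ into one sample whose law is $O(k^{-W/2})$-close to $P_\sigma$.*

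*Proof.* Given $\theta\sim D_\sigma$, draw a uniform $b\in\mathbb T$ and put $\theta'=\theta+be_1$. Then $\theta'$ is uniform, and $b=\langle\sigma,\theta'\rangle-e$ with $e\sim\mathcal N(0,\nu)$ independent of $\theta'$. Encode $\theta'$ as $(x,f)$.

Shifting the contour gives $|\hat f(w)|\le k^{-|w|/2}$ for $w\ne0$, and we have $\hat f(0)\in[\frac12,\frac32]$. Define
$$g(b)=\sum_{|w|\le W}\hat f(w)\,e^{\nu w^2/2}e^{iwb}.$$
In this range $e^{\nu w^2/2}\le k^{|w|/4}$, so $0\le g\le2$ for large $k$. Accept $x$ with probability $g(b)/2$.

Averaging over $e$ gives $\mathbf E_e\,g(b)=f(\langle\sigma,\theta'\rangle)+O(k^{-W/2})$. Hence a trial is accepted with probability $\frac12+o(1)$, and an accepted outcome has the claimed law. All of $k$ trials fail only with negligible probability. ∎

**Theorem 3.** *Assume LWE. Let $\{P_\sigma\}$ be a phase family, let $R=k^5$, and fix $\delta<1$. No algorithm running in time $\mathrm{poly}(k)$ can $(\epsilon,\delta)$-learn $\{P_\sigma^{\otimes R}\}$ from samples with respect to a generator for a constant $\epsilon<1$, or with respect to an evaluator for a constant $\epsilon<1/4$.*

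*Proof.* Suppose that there is such a learner. Choose $W$ so large that Lemma 5 simulates all samples used below with total error $o(1)$. This fixes $c$ and the number $M$ of samples of $D_\sigma$.

For an outcome of $P_\sigma^{\otimes R}$, decode the components as $y^1,\dots,y^R$ and put
$$X=\frac1R\sum_{r=1}^Re^{i\langle\sigma,y^r\rangle}.$$
By Chebyshev's inequality, $|X|\ge k^{-2}/2$ with probability $1-o(1)$.

*Generators.* Take $L$ from Theorem 2 with $B=5$. Given $\theta^1,\dots,\theta^M$, simulate the training data, run the learner, draw one output of its generator, and decode it. Abort unless every difference $y^r-y^s$ with $r\ne s$ is $L$-fresh. Otherwise output a uniformly chosen such difference.

For an exact and independent sample of $P_\sigma^{\otimes R}$, all differences are fresh except with negligible probability. This follows from spread and a union bound. So for the generated sample, with probability at least $(1-\delta)(1-\epsilon)-o(1)$, there is no abort and $|X|\ge k^{-2}/2$.

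The average of $e^{i\langle\sigma,y^r-y^s\rangle}$ over $r\ne s$ equals
$$\frac{R|X|^2-1}{R-1}\ge|X|^2-\frac1{R-1}.$$
This holds whether or not the learner succeeded. Our output $y$ therefore satisfies
$$\mathbf Ee^{i\langle\sigma,y\rangle}\ge\Omega(k^{-4})-\frac1{R-1}\ge k^{-5}$$
for large $k$, which contradicts Theorem 2.

*Evaluators.* Let $\sigma,\sigma'$ be independent and uniform, and let $y,y'$ be independent decodings under $P_{\sigma'}$. Then
$$\mathbf E_\sigma\big|\mathbf E_ye^{i\langle\sigma,y\rangle}\big|^2=\mathbf E\prod_j\cos(y_j-y_j'),$$
which is negligible by spread. So $|X|<k^{-2}/2$ with probability $1-o(1)$ under $P_{\sigma'}^{\otimes R}$. It follows that $P_\sigma^{\otimes R}$ and $P_{\sigma'}^{\otimes R}$ are at distance $1-o(1)$, with probability $1-o(1)$ over the two secrets.

Given two streams of points, apply the simulator and the learner to each. Let $S$ be the set on which the first evaluator exceeds the second. Using $k$ further product samples from each stream, estimate the difference between the two probabilities of $S$.

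If the streams come from $D_\sigma$ and $D_{\sigma'}$, both runs succeed with probability at least $(1-\delta)^2-o(1)$. The two hypotheses are then at distance at least $1-2\epsilon-o(1)$, so the difference is at least $1-4\epsilon-o(1)$. If both streams are uniform, the difference is zero. This contradicts Lemma 4, applied to one stream at a time. ∎

It remains to find a phase family in $\mathcal G_{\rm thr}$. The chain has the right structure when its sources are thermal, but we may not discard idlers. A bright idler almost always clicks, yet it is dark with probability about $1/(\lambda N)$, and an efficient learner sees such events. We therefore build sources that stay nearly thermal when they are conditioned on such events.

**Definition 5** (Guarded chain). Let $N=k^5$. Put $N_0=(1+\frac1k)N$, $N_k=(1-\frac1k)N$, and $N_j=N$ for $0<j<k$.

1. For each $j\in\{0,\dots,k\}$, prepare $k$ two-mode squeezed vacua of mean $N_j$. Apply the $k\times k$ Fourier interferometer to their signals, and call its first output $\beta_j$.
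2. Send the idlers and the other $k-1$ Fourier outputs to threshold detectors, called *guards*.
3. Use a beam splitter to form $\alpha_0=(\beta_0+\beta_k)/\sqrt2$ and $\alpha_k=(\beta_0-\beta_k)/\sqrt2$. Put $\alpha_j=\beta_j$ for $0<j<k$.
4. Feed these modes into the chain with signs $\sigma$ and all $q_j=4$. Split each output of the chain evenly among $k^4N^2$ threshold detectors.

Let $G_\sigma$ be the joint law of all detectors, including the guards.

Every mode is detected, and $G_\sigma\in\mathcal G_{\rm thr}(m)$ with $m=\mathrm{poly}(k)$. There are $A=O(k^2)$ guards. We write $x$ for the click pattern of the chain and put $\ell=\lceil\ln k\rceil$.

**Lemma 6** (Dark guards). *For every set $S$ of at most $\ell+1$ guards, there is a measure $\mu_S$ on $\mathbb C^{k+1}$, not depending on $\sigma$, such that*
$$\Pr[\text{all guards in }S\text{ are dark, and the chain shows }x]=\int\Pr[x\mid\beta]\,d\mu_S(\beta).$$
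*Its mass is $(1+o(1))(\lambda N)^{-|S|}$, uniformly in $S$. After normalization it equals $\bigotimes_j\mathcal{CN}(N_{j,S})$, where $N_{j,S}=N_j(1+O(\ell^2/k))$. If $S$ contains no guard of source $j$, then $N_{j,S}=N_j$.*

*Proof.* The sources are independent, so consider a single source $j$.

Requiring an idler to be dark multiplies the weight of $n$ photons by $(1-\lambda)^n$. This event has probability $(1+\lambda N_j)^{-1}$, and it leaves the signal thermal with mean at most $N_j$. The idlers outside $S$ are traced out. The Fourier outputs are thus a mixture of coherent states whose amplitude vector $\gamma$ is a centered complex Gaussian. Its covariance is
$$\Gamma=N_j(I-E),\qquad|E_{ab}|\le(\ell+1)/k.$$

Let $S'$ be the set of Fourier outputs of source $j$ that lie in $S$. Requiring them to be dark multiplies the Gaussian measure by $\exp(-\lambda\|\gamma_{S'}\|^2)$. The result has mass $\det(I+\lambda\Gamma_{S'S'})^{-1}$, and its first coordinate is a centered complex Gaussian of variance
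$$\Gamma_{11}-\Gamma_{1S'}(\Gamma_{S'S'}+\lambda^{-1}I)^{-1}\Gamma_{S'1}.$$
On the indices $\{1\}\cup S'$, the matrix $E$ has norm $O(\ell^2/k)$. This gives the stated variance. It also shows that each guard in $S$ contributes a factor $(\lambda N)^{-1}(1+O(\ell^2/k))$ to the mass. ∎

**Lemma 7.** *The family $\{G_\sigma\}$ is a phase family.*

*Proof.* *Expansion over guards.* Let $Z^*$ be the set of all dark guards. Inclusion–exclusion gives
$$\mathbf 1[Z^*=Z]=\sum_{S\supseteq Z}(-1)^{|S\setminus Z|}\,\mathbf 1[S\subseteq Z^*].$$
Keep only the terms with $|S|\le\ell$. This changes nothing if $|Z^*|\le\ell$. Otherwise the error, summed over $Z$, is at most $1+(2A+1)^\ell$. By Lemma 6,
$$\Pr[|Z^*|>\ell]\le2\big(A/(\lambda N)\big)^{\ell+1}.$$
The product of these two bounds is $O(1/k)^\ell$. So, up to a negligible error in $\ell_1$,
$$G_\sigma(Z,x)=\sum_{S\supseteq Z,\ |S|\le\ell}(-1)^{|S\setminus Z|}\int\Pr[x\mid\beta]\,d\mu_S(\beta). \tag{9}$$

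*Encoder.* We compare (9) with a reference experiment. In it, $Z$ contains each guard independently with probability $1/(\lambda N)$; call this law $\pi_0$. Independently, $\beta$ has law $\mu=\mathcal{CN}(N)^{\otimes(k+1)}$.

In the reference experiment the $\alpha_j$ are also independent $\mathcal{CN}(N)$ variables. Hence $\theta$ is uniform and independent of the moduli. Given $\theta$, the encoder draws $Z$ and the moduli from their reference laws, and then draws $x$ using (2). None of this requires $\sigma$.

If $|Z|\le\ell$ and all $|\alpha_j|^2\le Nk^{1/4}$, the encoder uses the weight
$$f=\frac1{\pi_0(Z)}\sum_{S\supseteq Z,\ |S|\le\ell}(-1)^{|S\setminus Z|}\,\frac{d\mu_S}{d\mu}(\beta). \tag{10}$$
Otherwise it uses $f=1$. The second case has negligible reference probability. It also has negligible weight in (9), by Gaussian tails and because the masses in (9), summed over $Z$ and $S$, total $O(1)$. The weighted experiment therefore reproduces $G_\sigma$ up to a negligible error.

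By Lemma 6, $d\mu_S/d\mu$ is the mass of $\mu_S$ times
$$\prod_j\frac N{N_{j,S}}\exp\Big(-|\beta_j|^2\big(N_{j,S}^{-1}-N^{-1}\big)\Big). \tag{11}$$
The phases enter only through
$$|\beta_0|^2,\ |\beta_k|^2=\tfrac12\big(|\alpha_0|^2+|\alpha_k|^2\big)\pm|\alpha_0\alpha_k|\cos z,$$
where $z=\varphi_k-\varphi_0=\langle\sigma,\theta\rangle$. Thus (10) is an entire periodic function $f(z)$ that the encoder knows.

On the strip $|\operatorname{Im}z|\le\frac12\ln k$ we have $|\cos z|\le\sqrt k$. At most $\ell+2$ factors of (11) differ from one, and on the strip each of them is $\exp(O(\ell^2k^{-1/4}))$. So (11) equals $1+o(1)$ there.

Also, $\pi_0(Z)=(1+o(1))(\lambda N)^{-|Z|}$. The term $S=Z$ of (10) is therefore $1+o(1)$. The terms with $|S\setminus Z|=i$ contribute at most $2(A/(\lambda N))^i$ in absolute value. Hence $f=1+o(1)$ on the strip. The same bound shows that constantly many values of $i$ suffice to compute $f$ to any fixed inverse polynomial accuracy.

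*Decoder.* Ignore the guards. The $\alpha_j$ are then jointly Gaussian with variance $N$. They are independent, except that $\mathbf E\,\alpha_0\bar\alpha_k=N/k$. Use the number of clicks behind each junction output as its photon count, and form $y$ as in Lemma 1.

The total photon count in the chain has second moment $O(k^2N^2)$. So the probability that some detector of the chain receives two photons is $O(k^{-2})$.

Given the moduli, $z=\varphi_k-\varphi_0$ has density proportional to $e^{\kappa\cos z}$, where
$$\kappa=\frac{2|\alpha_0\alpha_k|}{kN(1-k^{-2})}.$$
The conditional mean of $\cos z$ is nonnegative, and it is at least $\kappa/3$ when $\kappa\le1$. Hence $\mathbf E\cos\langle\sigma,\theta\rangle=\Omega(1/k)$. Lemma 1 now gives
$$\mathbf E\cos\langle\sigma,y\rangle\ge\Omega(1/k)-O(k^{-3/2})\ge k^{-2}.$$

Finally, given the moduli, the angles $\theta_1,\dots,\theta_{k-1}$ are independent and uniform. Adding $\pi/2$ to $\theta_j$ shifts the outputs of junction $j$ cyclically, which adds $\pi/2$ to $y_j$. So $y_1,\dots,y_{k-1}$ are conditionally independent, and $\sin^2(y_j-v_j)$ has mean $1/2$ for every $v_j$. Hoeffding's inequality shows that the decoder is spread. ∎

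**Theorem 4** (Formal version of Informal Theorem 2). *Assume LWE, and fix $\lambda\in(0,1]$ and $\delta<1$. No algorithm running in time $\mathrm{poly}(m)$ can $(\epsilon,\delta)$-learn $\mathcal G_{\rm thr}(m)$ from samples with respect to a generator for a constant $\epsilon<1$, or with respect to an evaluator for a constant $\epsilon<1/4$.*

*Proof.* Running $R$ guarded chains side by side gives $G_\sigma^{\otimes R}\in\mathcal G_{\rm thr}(m)$ with $m=\mathrm{poly}(k)$. Apply Theorem 3 and Lemma 7. ∎

Anyone who knows $\sigma$ can sample $D_\sigma$. By Lemma 5, they can then sample the hard distribution classically to any inverse polynomial error.

### 3.4 Generators for Free Fermion Distributions

For $V\in\mathrm{SU}(2)$, the two-qubit gate
$$\mathsf M(V):\ |a,\,a\oplus h\rangle\mapsto\sum_zV_{za}\,|z,\,z\oplus h\rangle$$
acts as $V$ in both parity sectors, so it is a match gate.

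**Theorem 5** (Formal version of Informal Theorem 3). *Assume LWE and fix $\epsilon,\delta<1$. There is a constant depth at which no efficient algorithm $(\epsilon,\delta)$-learns the output distributions of nearest neighbour match gate circuits on a line from samples with respect to a generator.*

*Proof.* Put $n=k^2+1$ and arrange $2n$ qubits on a ring. Fix angles $\xi_1,\dots,\xi_{n-1}$ and set $\xi_n=0$. A first layer of match gates prepares $(|00\rangle+e^{i\xi_t}|11\rangle)/\sqrt2$ on the qubits $(2t-1,2t)$. Let
$$V_\kappa=\begin{pmatrix}\cos\kappa&\sin\kappa\\-\sin\kappa&\cos\kappa\end{pmatrix}.$$
A second layer applies $\mathsf M(V_{\pi/4})$ to $(2t,2t+1)$ for $t<n$. It applies $\mathsf M(V_\kappa)$ with $\sin2\kappa=1/k$ to $(2n,1)$.

After the first layer, the state is a superposition of strings $a_1a_1\cdots a_na_n$. Write the outcome of the $t$-th gate of the second layer as $(z_t,z_t\oplus h_t)$. The bits $h_t=a_t\oplus a_{t+1}$ determine $a$ up to complementation. Choose the representative with $a_n=0$ and put $s_t=(-1)^{a_t}$. Adding the amplitudes of $a$ and its complement gives
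$$P(s,z)=2^{1-2n}\Big(1+\frac{(-1)^{|z|}}k\cos\sum_{t<n}s_t\xi_t\Big).$$

Index the positions $t<n$ by pairs $(j,l)\in\{1,\dots,k\}^2$, and set $\xi_{j,l}=\sigma_j\pi2^{-l}$. The argument of the cosine becomes $\langle\sigma,\bar\theta\rangle$, where
$$\bar\theta_j=\sum_ls_{j,l}\,\pi2^{-l}$$
ranges bijectively over $2^k$ equally spaced points of $\mathbb T$.

The encoder rounds $\theta$ to this grid, draws $z$ uniformly, and uses $f=1+(-1)^{|z|}\cos(\cdot)/k$. The rounding error is negligible. The decoder returns $y=\bar\theta+\pi|z|e_1$, which has $\mathbf Ee^{i\langle\sigma,y\rangle}=1/(2k)$. It is spread because $\bar\theta$ is uniform on the grid. So this is a phase family, and Theorem 3 applies to $R$ disjoint rings.

It remains to place the rings on a line. Under the Jordan–Wigner transformation, the gate on $(2n,1)$ acts on the even parity sector as a fermionic Gaussian gate on these two modes. Reorder the fermionic modes of each ring as $1,2n,2,2n-1,\dots$. Every gate then joins modes at distance at most two. With fermionic swaps, which are match gates, both layers have constant nearest neighbour depth. ∎

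## 4 Conclusion and Discussion

At logarithmic squeezing, the detection patterns of a Gaussian boson sampler can conceal its distribution from an efficient learner. With number-resolving detectors this holds unconditionally for statistical queries (Theorem 1). With threshold detectors it holds under LWE for arbitrary efficient use of the samples, whether the goal is to evaluate or to generate (Theorem 4). In the hard instances the only unknown is the labelling of some output ports. The tool behind the generator bound is independent of particle statistics, and under LWE it also answers the generator question left by [Nie23] (Theorem 5).

Several questions remain open.

- Our sources have polynomial mean photon number, and the proofs give nothing at constant squeezing.
- We do not prove a computational bound for ideal number-resolving detectors. Such detectors cannot be saturated, so Lemma 7 does not extend to them.
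- The instances are structured, and the results say nothing about Haar random interferometers.
- We do not settle the case of fermions at fixed particle number, raised in [AG23] and [Nie23]. Our phase readout uses many particles in a single mode, while the circuits of Theorem 5 create pairs.
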